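# Noisy Metropolis–Hastings with Large Noise: a Bernstein–von Mises Theorem and Three Particle Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy Metropolis–Hastings algorithm, or Monte Carlo within Metropolis, is used when likelihood estimates are too variable for the pseudo-marginal chain to move. Its general theory, however, requires the noise to be small. This article identifies the noisy invariant distribution without that requirement. We consider particle MCMC for a strongly mixing hidden Markov model with $T$ observations and $N$ particles, where $N\to\infty$ at any rate. When $N=o(T)$, the invariant distribution of a suitably scaled random walk has width $(NT)^{-1/4}$, is displaced from the posterior by an explicit vector of order $1/N$, and has a non-Gaussian limiting shape. Three sharp thresholds follow. Credible intervals cover the posterior when $N\gg T^{1/3}$, the posterior mean is recovered when $N\gg T^{1/2}$, and the whole posterior is recovered only when $N\gg T$. From a warm start, the noisy chain computes the posterior mean on a budget for which the pseudo-marginal chain accepts no move at all. The likelihood may be multimodal, but the scaling then matters: with the step size of the exact algorithm, the noisy chain can concentrate on a wrong mode.

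**Keywords:** Monte Carlo within Metropolis; Particle MCMC; Pseudo-marginal Monte Carlo; Bernstein–von Mises theorem; Drift conditions.

## 1 Introduction

### 1.1 The noisy algorithm

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior, and let
$$\pi_T(\theta)\propto\exp\{T\ell_T(\theta)\},\qquad\theta\in\Theta,$$
be a posterior density based on $T$ observations. Suppose we can only simulate $\exp\{T\ell_T(\theta)\}W_\theta$, where the weight $W_\theta>0$ has mean one and is computed from $N$ particles.

From the state $\theta$, the noisy algorithm (O'Neill et al., 2000; Beaumont, 2003) proposes $\theta'$ by a symmetric random walk. Proposals outside $\Theta$ are rejected. Otherwise it draws fresh independent weights at both points and accepts with probability
$$\min\left\{1,\frac{\pi_T(\theta')W_{\theta'}}{\pi_T(\theta)W_\theta}\right\}.\tag{1}$$
We write $\tilde P_T$ for its kernel and $\tilde\pi_T$ for its invariant distribution.

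The pseudo-marginal algorithm (Andrieu and Roberts, 2009; Andrieu et al., 2010) keeps the current weight instead of redrawing it. It is exact, but it freezes when $\log W_\theta$ has a large variance. For a particle filter this variance is of order $T/N$. The noisy algorithm is therefore of interest mainly when $N$ is much smaller than $T$.

### 1.2 Earlier work

Medina-Aguayo, Lee and Roberts (2016) gave conditions under which the noisy chain is geometrically ergodic and its invariant distribution approaches the target as the weights concentrate at one. Quantitative bounds are given by Alquier et al. (2016) and Medina-Aguayo, Rudolf and Schweizer (2020), and Nicholls et al. (2012) couple the chain with an exact one. Rudolf et al. (2024) survey the area. These results treat the noisy kernel as a small perturbation of an exact kernel, which in our setting requires $N\gg T$.

Our starting point is a pair of examples in Medina-Aguayo, Lee and Roberts (2016, Sections 2.1 and 2.2). The first is a walk on the integers that stays stable under homogeneous noise of any size. The second is a simulation in which noisy particle MCMC mixes well, while the pseudo-marginal chain sticks, but converges to a distribution that is left unidentified.

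For the pseudo-marginal chain, Schmon et al. (2021) obtained a large-sample limit with bounded noise, and verified their conditions for random effects models. In that problem the invariant distribution is known in advance. Bérard et al. (2014) proved that particle filter weights are asymptotically log-normal when $N$ is proportional to $T$.

Two of the effects found below are familiar in other settings. Noise in an acceptance test acts like a temperature (Ball et al., 2003; Li and Wong, 2017). Taking the logarithm of an unbiased estimate introduces a bias of about minus half its relative variance. This underlies the $T^{1/2}$ rule for simulated maximum likelihood (Lee, 1995), and it appears for particle filters in Maddison et al. (2017) and Park (2023).

### 1.3 Objectives of the article

We address three questions.

1. Does the noisy chain remain stable when the variance of $\log W_\theta$ diverges?
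2. What distribution does it then sample?
3. Can it give a correct answer with far fewer particles than the pseudo-marginal chain needs?

Throughout, $N=N_T\to\infty$, possibly very slowly. Set
$$\omega_T:=\Big(\frac N{N+T}\Big)^{1/2},\qquad s_T:=(\omega_TT)^{-1/2}=\Big(\frac1{NT}+\frac1{T^2}\Big)^{1/4}.\tag{2}$$
Unless stated otherwise, the proposal is $\theta'=\theta+s_Tz$, where $z$ has a fixed symmetric, continuous and positive density $q$.

The main result, Theorem 4.1, says that a draw from $\tilde\pi_T$ has the form
$$\hat\theta_T+\frac{b+o(1)}N+s_TU_T,\qquad b:=-\tfrac12J^{-1}\nabla v(\theta_*),\tag{3}$$
where $U_T$ converges in total variation to a symmetric law described in Section 2.1. Here $\hat\theta_T$ is the posterior mode, $\theta_*$ is its limit, $J$ is the limiting information matrix, and $v(\theta)T/N$ is the asymptotic variance of $\log W_\theta$. The distribution is thus widened, and pulled towards parameters at which the filter is less noisy. When the coordinates of $b$ are non-zero, this gives the following picture.

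| Particles | Consistent | Credible intervals cover $\pi_T$ | Mean correct to $o(T^{-1/2})$ | Close to $\pi_T$ in total variation |
|---|---|---|---|---|
| $1\ll N\ll T^{1/3}$ | yes | no | no | no |
| $T^{1/3}\ll N\ll T^{1/2}$ | yes | yes | no | no |
| $T^{1/2}\ll N=O(T)$ | yes | yes, if $N=o(T)$ | yes | no |
| $N\gg T$ | yes | at the nominal level | yes | yes |

There are two difficulties. The noisy chain is not reversible and is not close to the exact chain, so it is unclear even which mode carries the mass of $\tilde\pi_T$. Also, the mean of $\log W_\theta$ must be controlled together with two derivatives, over a horizon much longer than $N$.

### 1.4 Outline of the paper

Section 2 presents the limiting chain, the particle filter, and an example in which the wrong mode is selected. Section 3 proves a stability theorem that is uniform in the noise level and verifies its conditions for particle filters. Section 4 derives the limit of $\tilde\pi_T$ and the thresholds. The remaining proofs are in Appendix A.

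The observations are held fixed, and expectations refer to Monte Carlo variables. The constants $C,c>0$ and $\rho\in(0,1)$ may change between lines but do not depend on $T$, $N$ or $\theta$. The open ball of radius $r$ about the origin is $B(r)$. For a function $F$ on $\Theta$, $\|F\|_k$ is the largest supremum norm of its partial derivatives of orders $0,\dots,k$. We use the Landau–Kolmogorov inequality (see Hörmander, 1976, Theorem A.5),
$$\|F\|_j\le C\|F\|_0^{1-j/k}\|F\|_k^{j/k},\qquad 0\le j\le k.\tag{4}$$

## 2 Motivating examples

### 2.1 Gaussian target with homogeneous log-normal weights

Let $J$ be positive definite, $v>0$ and $\omega\in[0,1]$, and put $H(u)=u^\top Ju/2$. Let $K_{J,v,\omega}$ be the kernel on $\mathbb R^d$ that proposes $u'=u+z$, with $z\sim q$, and accepts with probability $a(H(u')-H(u))$, where
$$a(\Delta):=\mathbb P\Big[\omega\mathcal E+\sqrt{2v(1-\omega^2)}\,G\ge\Delta\Big].\tag{5}$$
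Here $\mathcal E$ is standard exponential and $G$ is an independent standard normal. For $\omega>0$ this is the noisy algorithm with target $\mathcal N(0,\omega J^{-1})$ and log-normal weights. The case $\omega=0$ is its large-noise limit.

**Proposition 2.1.** *The kernel $K_{J,v,\omega}$ has a unique invariant distribution $\nu_{J,v,\omega}$. It is symmetric about zero and has a positive density. Moreover:*

*(i) $\nu_{J,v,1}=\mathcal N(0,J^{-1})$, while $\nu_{J,v,\omega}\ne\mathcal N(0,\omega J^{-1})$ for $0<\omega<1$;*

*(ii) $\nu_{J,v,0}$ integrates $\exp(\kappa|u|^2)$ for every $\kappa$, so it is not Gaussian;*

*(iii) if $q$ has finite variance and the increments $z$ are replaced by $\lambda z$, then $\nu_{J,v,0}$ converges weakly to $\mathcal N(0,\frac12\sqrt{\pi v}\,J^{-1})$ as $\lambda\to0$.*

Together with (3), part (iii) gives a simple rule. If the log-likelihood estimate has a large standard deviation $\sigma$ and the steps are a small multiple of $s_T$, the noisy distribution resembles the posterior with its covariance multiplied by $\sigma\sqrt\pi/2$.

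### 2.2 Particle MCMC

Let $(X_t)$ be a Markov chain on a Polish space, with $X_0=x_0$ and transition density $f_\theta(x,x')$ with respect to a probability measure $\mu$. The observation $y_t$ has conditional density $g_\theta(y_t|X_t)$. Random effects models are the case where $f_\theta(x,x')$ does not depend on $x$. We use a smooth version of the strong mixing condition that is standard for particle filters.

> **(M1)** The norms $\|\log f_\cdot(x,x')\|_4$ and $\|\log g_\cdot(y|x)\|_4$ are bounded uniformly in $x,x',y$. The logarithm of the prior density is $C^3$ on $\Theta$. The observations come from a stationary ergodic sequence.

The model need not be correctly specified. We drop $\theta$ from the notation and write $g_t=g(y_t|\cdot)$. Let $p_t$ be the density of $X_t$ given $y_1,\dots,y_{t-1}$, and write $p(\varphi)=\int\varphi p\,d\mu$. Then $T\ell_T$ is the log prior plus $\sum_t\log p_t(g_t)$.

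The bootstrap filter draws the particles $X_t^1,\dots,X_t^N$ conditionally independently from $p_t^N$. With $\eta_t^N$ their empirical measure,
$$p_1^N=f(x_0,\cdot),\qquad p_{t+1}^N(x)=\frac{\eta_t^N(g_tf(\cdot,x))}{\eta_t^N(g_t)},\qquad W_\theta=\prod_{t=1}^T\frac{\eta_t^N(g_t)}{p_t(g_t)}.$$

To describe the noise, let $Q_t\varphi(x)=g_t(x)\int f(x,x')\varphi(x')\mu(dx')$ and $Q_{k,t}=Q_k\cdots Q_{t-1}$, with $Q_{t,t}$ the identity. Define
$$h_t:=\frac{Q_{t,T+1}1}{\mu(Q_{t,T+1}1)},\qquad\Gamma_t(p):=\frac{p(h_t^2)}{p(h_t)^2}-1,\qquad v_T:=\frac1T\sum_{t=1}^T\Gamma_t(p_t).\tag{6}$$
Under (M1), the functions $h_t$, $p_t$ and $p_t^N$ take values in $[c,C]$. We show in Section 3.3 that $\ell_T$ and $v_T$ have limits $\ell$ and $v$.

### 2.3 A noisy chain that selects the wrong mode

Take $\Theta=[-1,4]$ with a uniform prior. Let the $X_t$ be independent and uniform on $\{-1,1\}$, and let
$$g_\theta(y|x)=\tfrac12\{1+yA(\theta)+yx\chi(\theta)\},\qquad y\in\{-1,1\}.$$
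The functions $A$ and $\chi$ are smooth, with $|A|+|\chi|\le1/2$, and satisfy:

- $A(0)=0$ and $A(3)>0$, with $A'>0$ on $[-1,1)\cup(3,4]$ and $A'<0$ on $(1,3)$;
- $\chi>0$ on $[-1,2)$ and $\chi=0$ on $[2,4]$.

Generate the data at $\theta_*=0$. Then
$$\ell=\tfrac12\log(1-A^2)-\log2,\qquad v=\frac{\chi^2(1+A^2)}{(1-A^2)^2},\qquad b=-\frac{\chi(0)\chi'(0)}{A'(0)^2}.$$
The global maximum of $\ell$ is at $0$. There is an inferior local maximum at $3$, near which the likelihood is computed without noise.

**Proposition 2.2.** *In this model let $N\to\infty$ with $N\log^2T=o(T)$, and use Gaussian increments. The following hold for almost every observation sequence. If the increments have standard deviation $s_T$, then $\tilde\pi_T$ converges weakly to the point mass at $0$. If they have standard deviation $T^{-1/2}$, it converges weakly to the point mass at $3$.*

The second scale is the usual one for the exact algorithm. So the mode selected by the noisy chain depends on the proposal, and a local approximation of the kernel cannot determine $\tilde\pi_T$.

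## 3 Stability under large noise

### 3.1 A drift condition that is uniform in the noise

We first work in rescaled coordinates. Fix $\delta\in(0,1)$, $\kappa>0$ and $\Lambda\ge1$, and let $R\in[1,\infty]$. Consider a kernel $K$ on a Borel set $\mathcal U$ with the following properties.

> **(S1)** $B(\delta R)\subseteq\mathcal U\subseteq B(R/\delta)$. A function $H$ on $\mathcal U$ satisfies $H(0)=0$ and $H(u)\ge\delta|u|^2$. On $B(\delta R)$ it is $C^2$, with $\delta I\preceq\nabla^2H\preceq\delta^{-1}I$.

> **(S2)** $K$ proposes $u'=u+z$, with $z\sim q$. It rejects if $u'\notin\mathcal U$, and otherwise accepts with probability $\mathbb P[\zeta_{u,u'}\ge H(u')-H(u)]$. Here $\mathbb E\exp(2\kappa|\zeta_{u,u'}|)\le\Lambda$ for all $u,u'$, and $\mathbb P[\zeta_{u,u'}\ge\delta]\ge\delta$ for $u,u'\in B(\delta R)$.

> **(S3)** If $R<\infty$, then $q(z)\ge\exp(-\kappa\delta^3R^2/8)$ for $|z|\le2R/\delta$.

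Outside $B(\delta R)$, the function $H$ may have any number of local minima. Put
$$L:=\delta^3R^2/4,\qquad V:=\exp(\kappa\min\{H,L\}).$$
Let $K^\circ$ be the kernel that agrees with $K$ on $\{H<L\}$ and sends every other point to $0$. If $R=\infty$, then $K^\circ=K$.

**Theorem 3.1.** *Assume (S1)–(S3). There are constants $R_0,C,c,\rho$, depending only on $\delta,\kappa,\Lambda,q$, such that for $R\ge R_0$:*

*(i) every invariant distribution $\nu$ of $K$ or of $K^\circ$ satisfies $\int e^{c|u|^2}\nu(du)\le C$;*

*(ii) $K^\circ$ has a unique invariant distribution $\nu^\circ$. It satisfies $\nu^\circ(V)\le C$, and for all $n$ and all $|\varphi|\le V^{1/2}$,*
$$(K^\circ)^nV\le V+C,\qquad|(K^\circ)^n\varphi-\nu^\circ(\varphi)|\le C\rho^nV^{1/2}.$$

The truncation at $L$ makes $V$ constant over all secondary modes. From such a mode a direct jump to the main one is very unlikely, but the drop in $V$ that it produces more than compensates.

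*Proof.* Suppose first that $H(u)<L$, so that $|u|<\delta R/2$. Write $\Delta=H(u+z)-H(u)$, with $\Delta=\infty$ if $u+z\notin\mathcal U$, and let $\alpha$ be the acceptance probability. By Markov's inequality, $\alpha\le\Lambda e^{-2\kappa\Delta}$ if $\Delta\ge0$, and $1-\alpha\le\Lambda e^{-2\kappa|\Delta|}$ if $\Delta<0$. In both cases
$$\alpha(e^{\kappa\Delta}-1)\le-\mathbf 1_{\{\Delta<0\}}+2\Lambda e^{-\kappa|\Delta|},$$
where the left side is read as zero if $\Delta=\infty$. Since $V(u+z)\le e^{\kappa\Delta}V(u)$,
$$\frac{KV(u)}{V(u)}\le1-\mathbb P[\Delta<0]+2\Lambda\,\mathbb Ee^{-\kappa|\Delta|}.\tag{7}$$

By (S1), $|\nabla H(u)|\ge\delta|u|$. For $|u|\ge1$ and $|z|\le|u|^{1/4}$, Taylor's theorem gives $|\Delta-\nabla H(u)\cdot z|\le|u|^{1/2}/(2\delta)$. Because $z$ has a density, $\sup_{|w|=1}\mathbb P[|w\cdot z|\le x]\to0$ as $x\to0$. Hence, with probability tending to one as $|u|\to\infty$, both $|z|\le|u|^{1/4}$ and $|\nabla H(u)\cdot z|\ge\delta|u|^{3/4}$. By the symmetry of $q$, the right side of (7) tends to $1/2$, uniformly in $H$ and $R$. For bounded $u$, both $V$ and the right side of (7) are bounded. Therefore
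$$KV\le\tfrac34V+C\qquad\text{on }\{H<L\}.\tag{8}$$

Now suppose that $H(u)\ge L$, so that no move increases $V$. By (S3), a point of $B(1)$ is proposed with probability at least $ce^{-\kappa L/2}$. For large $R$, such a point is accepted with probability at least $1/2$, and there $V\le e^{\kappa L}/2$. Thus
$$KV\le V-ce^{\kappa L/2}\qquad\text{on }\{H\ge L\}.\tag{9}$$
If $R<\infty$, then $V$ is bounded, and $\nu(KV-V)=0$ for every invariant distribution $\nu$ of $K$. By (8) and (9),
$$\tfrac14\nu(V\mathbf 1_{\{H<L\}})+ce^{\kappa L/2}\nu(H\ge L)\le C.$$
Hence $\nu(V^{1/2})\le C$. Since $\min\{H,L\}\ge\delta^5|u|^2/4$ on $\mathcal U$, this proves (i) for $K$ when $R<\infty$.

By (8), $K^\circ V\le\frac34V+C$ everywhere. Iteration gives the bound on $(K^\circ)^nV$, and also $\nu^\circ(V)\le C$ for any invariant $\nu^\circ$. This proves the remaining cases of (i). By Jensen's inequality, $V^{1/2}$ satisfies a drift condition too.

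For fixed $M$ and large $R$, the set $\{V^{1/2}\le M\}$ lies in $\{H<L\}$ and in a fixed ball. A move from this set into $B(\delta)$ has $\Delta\le\delta$, so it is accepted with probability at least $\delta$. On this set, $K^\circ$ therefore dominates a fixed multiple of the uniform law on $B(\delta)$.

We now use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose a kernel $P$ satisfies $PF\le\lambda F+C_0$, with $F\ge1$ and $\lambda<1$, and a one-step minorisation on $\{F\le M\}$ for some $M>2C_0/(1-\lambda)$. Then it has a unique invariant distribution and converges geometrically in the $F$-weighted norm, with constants depending only on these data. Taking $F=V^{1/2}$ gives (ii). $\square$

### 3.2 Conditions on the target, the proposal and the weights

> **(P1)** $\sup_T\|\ell_T\|_3<\infty$ and $\|\ell_T-\ell\|_2\to0$. The function $\ell$ has a unique maximiser $\theta_*$, which lies in the interior of $\Theta$, and $J:=-\nabla^2\ell(\theta_*)$ is positive definite.

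> **(P2)** Either $N=o(T)$ and $\log q(z)\ge-C(1+|z|^2)$, or $\log q(z)=o(|z|^2)$ as $|z|\to\infty$.

Gaussian increments are thus allowed throughout the large-noise regime, and Student increments are allowed for every $N$. For the weights, write
$$\log W_\theta=T\beta_T(\theta)+(T/N)^{1/2}Z_\theta,\qquad\mathbb EZ_\theta=0,$$
and put $\varepsilon_T:=N^{-0.3}+T^{-0.15}$.

> **(W1)** $\mathbb E\exp(\lambda Z_\theta)\le\exp(C\lambda^2)$ for all $\lambda\in\mathbb R$ and $\theta\in\Theta$.

> **(W2)** There are functions $v_T$ and $v$ with $\|v_T-v\|_1\to0$ and $v_*:=v(\theta_*)>0$. For $\theta$ in a fixed neighbourhood of $\theta_*$, the Kolmogorov distance between the law of $Z_\theta$ and $\mathcal N(0,v_T(\theta))$ is at most $C\varepsilon_T$.

> **(W3)** $\|\beta_T\|_2\le C\varepsilon_T$ and $\|N\beta_T+v_T/2\|_1\to0$.

For fixed $T$, (W1) bounds the acceptance probabilities from below. Doeblin's condition then holds, so $\tilde\pi_T$ exists and is unique.

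Let $m_T:=\ell_T+\beta_T$. Since $\|m_T-\ell\|_2\to0$, for large $T$ this function has a unique maximiser $\theta_T$, and $\theta_T\to\theta_*$. The same holds for the maximiser $\hat\theta_T$ of $\ell_T$. Let $K_T$ denote the kernel $\tilde P_T$ in the coordinate $u=(\theta-\theta_T)/s_T$.

The test (1) accepts when $\mathcal E$ plus the logarithm of the ratio is non-negative. Multiplying by $\omega_T$ shows that $K_T$ has the form described in (S2), with
$$H(u)=\frac{m_T(\theta_T)-m_T(\theta_T+s_Tu)}{s_T^2},\qquad\zeta_{u,u'}=\omega_T\mathcal E+\sqrt{1-\omega_T^2}\,(Z_{\theta'}-Z_\theta).\tag{10}$$

**Proposition 3.1.** *Assume (P1), (P2) and (W1)–(W3). For large $T$, the kernel $K_T$ satisfies (S1)–(S3) with $R=1/s_T$ and with $\delta,\kappa,\Lambda$ independent of $T$. The constant $\delta$ may be taken arbitrarily small.*

### 3.3 Conditions for particle filters

**Theorem 3.2.** *Assume (M1) and let $N\to\infty$ at any rate. For almost every observation sequence:*

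*(i) $\|\ell_T\|_3$ and $\|v_T\|_3$ are bounded, and $\ell_T$ and $v_T$ converge in $\|\cdot\|_2$ to non-random limits $\ell$ and $v$;*

*(ii) (W1) and (W3) hold, and the normal approximation in (W2) holds uniformly on each compact subset of $\{v>0\}$.*

For particle MCMC, then, all that remains to be assumed about the model is that $\ell$ has a unique, interior, non-degenerate maximum at which $v>0$.

The proof uses the following lemma, which collects estimates of a standard kind (see Del Moral, 2004). It is proved in Appendix A.

**Lemma 3.1.** *Under (M1), part (i) of Theorem 3.2 holds. Moreover, uniformly in $t$ and $x$, we have $\|h_t(x)\|_3+\|p_t(x)\|_3\le C$ and*
$$|\mathbb E\Gamma_t(p_t^N)-\Gamma_t(p_t)|+\mathbb E|\Gamma_t(p_t^N)-\Gamma_t(p_t)|^2\le C/N.\tag{11}$$

We also use two results from the literature.

- **Forgetting** (Karjalainen et al., 2023, Theorem 3.1). Suppose $f$ and the $g_t$ are bounded above and away from zero, and $N\ge2$. Start the particle system from any two configurations. After $n$ steps, the two laws are within total variation distance $C\exp(-cn/\log N)$, where the constants depend only on those bounds.
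- **Martingale normal approximation** (Heyde and Brown, 1970; Haeusler, 1988). For martingale differences $Y_t$, the Kolmogorov distance between the law of $\sum_tY_t$ and $\mathcal N(0,1)$ is at most
$$C\Big(\sum_t\mathbb EY_t^4+\mathbb E\Big|\sum_t\mathbb E[Y_t^2|\mathcal F_{t-1}]-1\Big|^2\Big)^{1/5}.\tag{12}$$

Forgetting has the following consequence. Let $F_1,\dots,F_T$ be functions, bounded by one, of the configurations at successive times. The increments of the Doob martingale of $\sum_tF_t$ are at most $C\sum_{n\ge0}e^{-cn/\log N}\le C\log N$. By Hoeffding's lemma,
$$\mathbb E\exp\Big\{\lambda\sum_t(F_t-\mathbb EF_t)\Big\}\le e^{C\lambda^2T\log^2N},\qquad\operatorname{Var}\sum_tF_t\le CT\log^2N.\tag{13}$$

*Proof of Theorem 3.2(ii).* **Decomposition.** We have
$$p_{t+1}^N(Q_{t+1,T+1}1)=\eta_t^N(Q_{t,T+1}1)/\eta_t^N(g_t),$$
and $p_1(Q_{1,T+1}1)$ is the likelihood. Telescoping gives the standard product form, also used by Bérard et al. (2014):
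$$W_\theta=\prod_{t=1}^T(1+\xi_t),\qquad\xi_t:=\frac{\eta_t^N(h_t)}{p_t^N(h_t)}-1.$$
Let $\mathcal F_t$ be generated by the particles up to time $t$. Given $\mathcal F_{t-1}$, the variable $\xi_t$ is an average of $N$ independent, bounded, centred variables of variance $\Gamma_t(p_t^N)$. Its third and fourth conditional moments are $O(N^{-2})$, and $1+\xi_t\in[c,C]$.

Put $\bar D_t=\mathbb E[\log(1+\xi_t)|\mathcal F_{t-1}]$ and $D_t=\log(1+\xi_t)-\bar D_t$. Taylor expansion gives
$$\bar D_t=-\frac{\Gamma_t(p_t^N)}{2N}+O(N^{-2}),\quad\mathbb E[D_t^2|\mathcal F_{t-1}]=\frac{\Gamma_t(p_t^N)}N+O(N^{-2}),\quad\mathbb ED_t^4=O(N^{-2}),\tag{14}$$
with non-random constants. Moreover $Z_\theta=Z^{(1)}+Z^{(2)}$, where
$$Z^{(1)}=\sqrt{N/T}\sum_tD_t,\qquad Z^{(2)}=\sqrt{N/T}\sum_t(\bar D_t-\mathbb E\bar D_t).$$

**Condition (W1).** Changing one particle at time $t$ changes $D_t$ by at most $C/N$. The bounded differences inequality gives $\mathbb E[e^{\lambda D_t}|\mathcal F_{t-1}]\le e^{C\lambda^2/N}$, and so $\mathbb Ee^{\lambda Z^{(1)}}\le e^{C\lambda^2}$. The variable $N\bar D_t$ is a bounded function of the configuration at time $t-1$. By (13),
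$$\mathbb Ee^{\lambda Z^{(2)}}\le e^{C\lambda^2\log^2N/N},\qquad\operatorname{Var}Z^{(2)}\le C\log^2N/N.$$
The Cauchy–Schwarz inequality now gives (W1).

**Condition (W2).** By (11), (13) and (14), the $L^2$ distance between $(N/T)\sum_t\mathbb E[D_t^2|\mathcal F_{t-1}]$ and $v_T$ is at most
$$C/N+C\min\{N^{-1/2},T^{-1/2}\log N\}\le C(N^{-1}+T^{-1/2}\log T).$$
Where $v_T\ge c$, (12) shows that $Z^{(1)}$ is within Kolmogorov distance $C(N^{-2}+T^{-1}\log^2T)^{1/5}$ of $\mathcal N(0,v_T)$. By Chebyshev's inequality, adding $Z^{(2)}$ increases this bound by at most $Cx+x^{-2}\operatorname{Var}Z^{(2)}$, for any $x>0$. Taking $x=(\log^2N/N)^{1/3}$ gives a total of at most $C\varepsilon_T$.

**Condition (W3).** Differentiating the law of the particles costs about $\sqrt N$ per derivative. We accept this loss at the third derivative and recover the first two by interpolation.

Let $\psi(x)=\log(1+x)-x$ and $\gamma_t:=N\mathbb E\psi(\xi_t)=N\mathbb E\bar D_t$, so that $N\beta_T=T^{-1}\sum_t\gamma_t$. By (11) and (14),
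$$\|\gamma_t+\Gamma_t(p_t)/2\|_0\le C/N.\tag{15}$$
For $1\le n<t$, define $\gamma_{t,n}$ in the same way as $\gamma_t$, but start the system at time $t-n$ with all particles at $x_0$. For $n\ge t$, put $\gamma_{t,n}=\gamma_t$. Forgetting gives
$$\|\gamma_{t,n+1}-\gamma_{t,n}\|_0\le Ce^{-cn/\log N}.\tag{16}$$
We claim that
$$\|\gamma_{t,n}\|_3\le C(nN)^{3/2}.\tag{17}$$

It suffices to take $n\le t$. Then $\gamma_{t,n}=\int N\psi(\xi_t)e^S\,d\mu^{\otimes nN}$, where
$$S=\sum_{k=t-n+1}^t\sum_{i=1}^N\log p_k^N(X_k^i).$$
Let $\partial^j$ denote any derivative of order $j$ in $\theta$, with the particles held fixed. The score $\partial S$ is a sum of $nN$ bounded martingale differences, so its $L^6$ norm is at most $C\sqrt{nN}$. Also $|\partial^2S|+|\partial^3S|\le CnN$. Hence $e^{-S}\partial^je^S$ has $L^2$ norm at most $C(nN)^{j/2}$ for $j\le3$.

By Lemma 3.1, the first three derivatives of $\xi_t$ are bounded. In addition, $|\psi(\xi_t)|\le C\xi_t^2$ and $|\psi'(\xi_t)|\le C|\xi_t|$. The $L^2$ norms of $\partial^j\{N\psi(\xi_t)\}$ for $j=0,1,2,3$ are therefore at most $C$, $C\sqrt N$, $CN$ and $CN$. Leibniz's rule and the Cauchy–Schwarz inequality give (17).

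Take $n_0=\lceil\log^3N\rceil$. By (4), (16) and (17),
$$\|\gamma_t-\gamma_{t,n_0}\|_2\le C\sum_{n\ge n_0}nNe^{-cn/\log N}\le C/N.$$
The function $F=\gamma_{t,n_0}+\Gamma_t(p_t)/2$ thus satisfies $\|F\|_0\le C/N$, by (15), and $\|F\|_3\le C(n_0N)^{3/2}$. Applying (4) again,
$$\|F\|_1\le CN^{-1/6}\log^{3/2}N,\qquad\|F\|_2\le CN^{2/3}\log^3N.$$
Averaging over $t$ gives $\|N\beta_T+v_T/2\|_1\to0$ and $\|\beta_T\|_2\le CN^{-1/3}\log^3N\le C\varepsilon_T$. $\square$

## 4 Convergence of the noisy invariant distribution

### 4.1 The limit theorem

Recall the vector $b$ from (3).

**Theorem 4.1.** *Assume (P1), (P2) and (W1)–(W3). Let $N\to\infty$ and $\omega_T\to\omega\in[0,1]$. Then:*

*(i) $\theta_T=\hat\theta_T+b/N+o(1/N)$;*

*(ii) under $\tilde\pi_T$, the law of $(\theta-\theta_T)/s_T$ converges to $\nu_{J,v_*,\omega}$ in total variation, and all its moments converge;*

*(iii) the mean of $\tilde\pi_T$ is $\hat\theta_T+b/N+o(N^{-1}+T^{-1/2})$;*

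*(iv) if the noisy chain $(\Phi_i)$ starts within $O(s_T)$ of $\theta_T$, and $n=n_T$ grows at most polynomially in $T$, then*
$$\|\tilde P_T^n(\Phi_0,\cdot)-\tilde\pi_T\|_{TV}\le C\rho^n+o(1)$$
*and*
$$\frac1n\sum_{i=1}^n\Phi_i=\hat\theta_T+\frac bN+o(N^{-1}+T^{-1/2})+O_{\mathbb P}\Big(\frac{s_T}{\sqrt n}\Big).$$

Part (iv) says that from a warm start the chain mixes in a bounded number of steps, however large the noise. Part (iii) can locate the mean far more precisely than the width $s_T$. For this we need a rate of convergence, which the next lemma supplies. Its proof adapts the perturbation argument of Medina-Aguayo, Lee and Roberts (2016, Section 4.2), with $K_{J,v,\omega}$ in place of the exact kernel.

**Lemma 4.1.** *Let $K$ satisfy (S1)–(S3), and let $\bar K=K_{J,v,\omega}$ have parameters in a fixed compact set. Suppose their acceptance probabilities differ by at most $C\eta(1+|u|+|u'|)^3$ for $u,u'\in B(\delta R)$. Put $r=\log(1/\eta)$ and suppose $r^2\le R$. If $\eta$ is small enough, every invariant distribution $\nu$ of $K$ or of $K^\circ$ satisfies*
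$$\|\nu-\nu_{J,v,\omega}\|_{TV}\le C\eta r^4,\qquad\Big|\int u\,\nu(du)\Big|\le C\eta r^5.$$

*Proof of Theorem 4.1.* By (W3), the equation $\nabla m_T(\theta_T)=0$ gives $\nabla\ell_T(\theta_T)=\{\nabla v(\theta_*)+o(1)\}/(2N)$. By (P1), $\nabla\ell_T(\theta_T)=-(J+o(1))(\theta_T-\hat\theta_T)$. This proves (i).

Put $J_T=-\nabla^2\ell_T(\theta_T)$ and $\bar K_T=K_{J_T,v_T(\theta_T),\omega_T}$, with invariant distribution $\bar\nu_T$. Apply Proposition 3.1 with $\delta$ so small that the normal approximation in (W2) holds, with $v_T\ge c$, within distance $\delta$ of $\theta_T$. Note that $s_T\le CT^{-1/4}\le C\varepsilon_T$.

For $u\in B(\delta R)$, (10), (P1) and (W3) give $\nabla^2H(u)=J_T+O(s_T|u|+\varepsilon_T)$. Hence
$$|H(u)-u^\top J_Tu/2|\le C\varepsilon_T(1+|u|)^3.$$
By (W2), the corresponding $Z_\theta$ is within Kolmogorov distance $C\varepsilon_T(1+|u|)$ of $\mathcal N(0,v_T(\theta_T))$. Kolmogorov distance is invariant under scaling and subadditive for independent sums. The variable in (5) has a density bounded uniformly in $\omega\in[0,1]$. So the acceptance probabilities of $K_T$ and $\bar K_T$ differ by at most $C\varepsilon_T(1+|u|+|u'|)^3$ on $B(\delta R)$.

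Since $\log(1/\varepsilon_T)\le\log T$ and $R\ge cT^{1/4}$, Lemma 4.1 applies with $\eta=\varepsilon_T$. The invariant distributions of $K_T$ and $K_T^\circ$ are therefore within $O(\varepsilon_T^{0.9})$ of $\bar\nu_T$, and their means are $O(\varepsilon_T^{0.9})$.

The parameters of $\bar K_T$ converge to $(J,v_*,\omega)$. The functions (5) then converge uniformly, since they are distribution tails with a continuous limit. Lemma 4.1 applies to $K=\bar K_T$, with $R=\infty$ and some $\eta_T\to0$, and gives $\bar\nu_T\to\nu_{J,v_*,\omega}$ in total variation. Together with the moment bound in Theorem 3.1(i), this proves (ii).

Next, $\varepsilon_T^{0.9}=o(N^{-1/4}+T^{-1/8})$ and $s_T\le(NT)^{-1/4}+T^{-1/2}$. Also
$$(NT)^{-1/4}(N^{-1/4}+T^{-1/8})\le2\max\{N^{-1},T^{-1/2}\}.$$
Thus $s_T\varepsilon_T^{0.9}=o(N^{-1}+T^{-1/2})$, which with (i) proves (iii). The same estimate holds for the invariant mean of $K_T^\circ$.

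For (iv), let $(U_i)$ be the chain with kernel $K_T^\circ$ and $U_0=(\Phi_0-\theta_T)/s_T$. By Theorem 3.1(ii), $\mathbb EV(U_i)\le C$. This chain can be coupled to agree with the rescaled noisy chain until it visits $\{H\ge L\}$. The probability of such a visit by time $n$ is at most $Cne^{-\kappa L}$, which tends to zero because $L\ge c\sqrt T$. The total variation bound now follows from Theorem 3.1(ii) and the closeness of the two invariant distributions.

Finally, let $\varphi$ be a coordinate of $u$, centred under $\nu^\circ$. Then $|\varphi|\le CV^{1/2}$, and for $i\le j$,
$$|\mathbb E\varphi(U_i)\varphi(U_j)|\le C\rho^{j-i}\,\mathbb EV(U_i)\le C\rho^{j-i}.$$
The average of $\varphi(U_1),\dots,\varphi(U_n)$ therefore has second moment at most $C/n$. This completes the proof of (iv). $\square$

### 4.2 Three thresholds

Fix a coordinate $j$ and a level $\alpha\in(0,1)$. Let $I_T$ be the equal-tailed $(1-\alpha)$ credible interval for $\theta_j$ under $\tilde\pi_T$. Let $z_\alpha>0$ be the upper $\alpha/2$ quantile of $u_j$ under $\nu_{J,v_*,0}$.

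**Corollary 4.1.** *Assume (P1), (P2) and (W1)–(W3), and let $N\to\infty$. Then $\tilde\pi_T$ converges weakly to the point mass at $\theta_*$, and the following hold.*

*(i) Suppose $N=o(T)$ and $T/N^3\to\tau\in[0,\infty]$, with $b_j\ne0$ if $\tau=\infty$. Then*
$$\pi_T(\theta_j\in I_T)\to\begin{cases}1&\text{if }|b_j|\tau^{1/4}<z_\alpha,\\0&\text{if }|b_j|\tau^{1/4}>z_\alpha.\end{cases}$$

*(ii) If $N/T^{1/2}\to\infty$, the means of $\tilde\pi_T$ and $\pi_T$ differ by $o(T^{-1/2})$. The converse holds when $b\ne0$.*

*(iii) $\|\tilde\pi_T-\pi_T\|_{TV}\to0$ if and only if $N/T\to\infty$. If $N=o(T)$, this distance tends to one.*

*Proof.* By passing to subsequences, we may assume $\omega_T\to\omega$. Weak convergence follows from Theorem 4.1(ii). Under (P1), Laplace's method shows that the $\pi_T$-law of $\sqrt T(\theta-\hat\theta_T)$ converges to $\mathcal N(0,J^{-1})$ in total variation, together with its moments. Part (ii) then follows from Theorem 4.1(iii).

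In (i), the endpoints of $I_T$ are $\theta_{T,j}+s_T(\pm z_\alpha+o(1))$. The posterior concentrates within $o(s_T)$ of $\hat\theta_T$, and
$$(\theta_{T,j}-\hat\theta_{T,j})/s_T=(b_j+o(1))(T/N^3)^{1/4}.$$
Both cases follow.

For (iii), work in the coordinate $u$. If $\omega>0$, the posterior converges to $\mathcal N(0,\omega J^{-1})$. By Proposition 2.1(i), this equals $\nu_{J,v_*,\omega}$ exactly when $\omega=1$. If $\omega=0$, the posterior concentrates on balls of vanishing radius, whereas $\nu_{J,v_*,0}$ has a density. $\square$

If $\hat\theta_T-\theta_*$ is of order $T^{-1/2}$ in probability under the law of the data, the same argument shows that the limits in (i) are also the frequentist coverage probabilities of $I_T$.

### 4.3 Comparison with the pseudo-marginal algorithm

**Proposition 4.1.** *Assume (P1) and (W1)–(W3). For large $T$ and any proposal density, the stationary pseudo-marginal chain has acceptance rate at most $C\exp(-cT/N)$.*

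One run of the filter costs $NT$ particle moves. Take $N=\lceil T^{1/2}\log T\rceil$ and $n=\lceil T^{1/4}\rceil$, and start the noisy chain within $O(s_T)$ of $\hat\theta_T$, a distance of about $T^{-3/8}$. By Theorem 4.1(iv), its average equals the posterior mean up to $o_{\mathbb P}(T^{-1/2})$. This error is negligible compared with the posterior standard deviation, and the total cost is
$$O(T^{7/4}\log T).$$

In contrast, give the stationary pseudo-marginal chain a budget $T^{2-\gamma}$, for any $\gamma>0$. Then $N\le T^{1-\gamma}$ and there are at most $T$ iterations. By Proposition 4.1, the probability that it accepts even one proposal tends to zero.

## 5 Discussion

The noisy algorithm can be analysed well outside the range in which it approximates an exact chain. Large noise displaces the posterior by $b/N$ and widens it to $(NT)^{-1/4}$. The three thresholds come from comparing these two lengths with each other and with the posterior width $T^{-1/2}$. For $T^{1/3}\ll N\ll T$, noisy credible intervals are conservative. Below that range they can miss the posterior altogether, even though the chain mixes quickly.

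The results have several limitations. The dimension is fixed and $\Theta$ is compact. Condition (M1) excludes linear Gaussian models, although Theorem 4.1 applies to any estimator satisfying (W1)–(W3). When $N$ is not $o(T)$, we require increments with tails heavier than Gaussian, and we do not know whether this is necessary. The cost comparison concerns the posterior mean from a warm start, against the standard pseudo-marginal algorithm. Exact methods that correlate successive estimates, such as that of Deligiannidis et al. (2018), can be cheaper when they are available.

Proposition 2.2 raises a further question. With short steps, the selected mode depends on the noise along the paths between modes as well as on their heights. A general rule for this selection would require a large deviation analysis of the noisy chain.

## A Proofs

### A.1 Section 2

*Proof of Proposition 2.1.* Conditions (S1)–(S3) hold with $R=\infty$ for any $\kappa\le1/4$, uniformly over compact sets of parameters. When $\omega=0$, they hold for every $\kappa$. Theorem 3.1 gives existence, uniqueness and (ii). Symmetry follows from uniqueness.

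Let $\bar\alpha(u)>0$ be the total acceptance probability at $u$. Invariance of $\nu$ means that
$$\bar\alpha(u)\,\nu(du)=\Big\{\int q(u-u')\,a(H(u)-H(u'))\,\nu(du')\Big\}du,$$
so $\nu$ has a positive density.

For (i), the case $\omega=1$ is the Metropolis algorithm. Let $0<\omega<1$, $\Delta>0$ and $x=\Delta/\omega$. Then $a(\pm\Delta)=\mathbb E\min\{1,e^{Y\mp x}\}$ for a non-degenerate centred normal variable $Y$. Pairing $Y$ with $-Y$ gives
$$e^xa(\Delta)-a(-\Delta)=\tfrac12\mathbb E\big[(e^{\min\{x,|Y|\}}-1)(1-e^{-|Y|})\big]>0.$$
Under the density proportional to $e^{-H/\omega}$, the flow from any point to a point of higher $H$ thus strictly exceeds the reverse flow. One step strictly increases the mean of $H$, so this density is not invariant.

For (iii), let $K_\lambda$ be the kernel and $\nu_\lambda$ its invariant distribution. Take $u\sim\nu_\lambda$ and $z\sim q$ independently, and put $w=u^\top Jz$. The proposed increment of $H$ is $\Delta=\lambda w+\lambda^2H(z)$, and invariance gives $\mathbb E[\Delta a(\Delta)]=0$. The function $xa(x)$ is Lipschitz and $w$ is symmetric. Hence
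$$c\,\mathbb E\min\{\lambda^2w^2,\lambda|w|\}\le-\mathbb E[\lambda w\,a(\lambda w)]\le C\lambda^2.$$
For $\lambda\le1$, this bounds $\mathbb E|w|$, and therefore $\mathbb E|u|$. So the family $(\nu_\lambda)$ is tight and its limit points have finite first moments.

Let $\Sigma$ be the covariance of $q$. For smooth compactly supported $\varphi$, Taylor's theorem and dominated convergence give
$$\lambda^{-2}(K_\lambda\varphi-\varphi)\to\mathcal L\varphi:=\tfrac14\operatorname{tr}(\Sigma\nabla^2\varphi)-\frac{(\Sigma Ju)\cdot\nabla\varphi}{2\sqrt{\pi v}},$$
uniformly on bounded sets. At distance at least one from the support, the left side is $O(\lambda^{-2}\mathbb P[|z|\ge1/\lambda])=o(1)$. Every limit point $\nu$ therefore satisfies $\nu(\mathcal L\varphi)=0$.

By the first moment bound, a cutoff argument extends this identity to $\varphi(u)=e^{ix\cdot u}$. The characteristic function $\hat\nu$ thus satisfies
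$$x^\top\Sigma J\,\nabla\hat\nu(x)=-\tfrac12\sqrt{\pi v}\;x^\top\Sigma x\;\hat\nu(x).$$
All trajectories of $\dot x=-J\Sigma x$ tend to zero, so this equation and $\hat\nu(0)=1$ determine $\hat\nu$. The stated Gaussian law solves it. $\square$

*Proof of Proposition 2.2.* The first claim follows from Theorem 3.2 and Corollary 4.1. For the second, fix $\epsilon\in(0,1/2)$ and let $I=[3-\epsilon,3+\epsilon]$. Choose a smaller closed interval $I'$ centred at $3$ such that $\min_{I'}\ell>\sup_{[2,4]\setminus I}\ell$. Constants may now depend on $\epsilon$.

We first show that leaving $I$ takes exponentially long. Let $\pi'$ be the posterior restricted to $[2,4]$, and let $P$ be its Metropolis kernel. The accepted part of $P(\theta,\cdot)$ is at most $C\sqrt T\,\pi'(\cdot)/\pi'(\theta)$. Decomposing at the first accepted move and using the invariance of $\pi'$, we obtain for $\theta\in I'$ and large $T$
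$$P^k(\theta,I^c)\le Ck\sqrt T\,\pi'(I^c)/\pi'(\theta)\le ke^{-cT}.$$
The weights equal one on $[2,4]$. The noisy chain can therefore be coupled to agree with this chain while it stays in $I$ and all increments are smaller than $1/2$. So, for some $c_1>0$, the noisy chain started in $I'$ stays in $I$ for $n$ steps with probability at least $1-Cn^2e^{-c_1T}$. Put $n_T=\lceil e^{c_1T/3}\rceil$.

We next show that reaching $I'$ takes subexponential time. Let $\sigma=\sqrt{T/N}$. From $\theta\notin I'$, a step towards $3$ of length between $\sigma/T$ and $2\sigma/T$ is proposed with probability at least $cN^{-1/2}\ge cT^{-1/2}$. It is accepted whenever
$$Z_{\theta'}-Z_\theta\ge-(T/\sigma)\{m_T(\theta')-m_T(\theta)\}.\tag{18}$$
This event has probability at least $c$, for the following reasons.

- If $\theta\le3/2$, the right side of (18) is bounded. Since $v$ is bounded below on $[-1,7/4]$, the normal approximation of Theorem 3.2 applies.
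- If $\theta>3/2$, then $m_T'$ has the sign of $3-\theta$ along the step and is bounded away from zero. The right side of (18) is then at most $-c$. The left side is centred with bounded variance, so Cantelli's inequality applies.

From any point, the chain therefore reaches $I'$ within $k_T=\lceil4T/\sigma\rceil$ steps with probability at least $(cT^{-1/2})^{k_T}$. This is $e^{-o(T)}$, because $\sigma/\log T\to\infty$.

Consequently, uniformly in its starting point and with probability tending to one, the chain visits $I'$ before time $n_T$ and is still in $I$ at time $n_T$. Starting it from $\tilde\pi_T$ gives $\tilde\pi_T(I)\to1$. $\square$

### A.2 Section 3

*Proof of Proposition 3.1.* We have $\|m_T-\ell\|_2\to0$. On a fixed ball about $\theta_*$, the eigenvalues of $-\nabla^2m_T$ therefore lie in $[c,C]$. Outside that ball, $m_T(\theta_T)-m_T(\theta)\ge c$. Since $\Theta$ is bounded, (S1) holds for all small $\delta$.

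By (W1) and (10), $\mathbb Ee^{2\kappa|\zeta_{u,u'}|}\le4e^{C\kappa^2}$ whenever $4\kappa\omega_T\le1$. For $\theta,\theta'$ near $\theta_*$, (W2) shows that $\zeta_{u,u'}$ is within Kolmogorov distance $o(1)$ of the sum of $\omega_T\mathcal E$ and an independent centred normal variable of variance at least $c(1-\omega_T^2)$. Hence $\mathbb P[\zeta_{u,u'}\ge1]\ge c$. So (S2) holds for small $\delta$, provided $4\kappa\omega_T\le1$.

Now fix $\delta$, and note that $R\to\infty$. Under the first alternative in (P2), (S3) holds for a sufficiently large fixed $\kappa$. This choice is allowed because $\omega_T\to0$. Under the second alternative, $\min_{|z|\le2R/\delta}\log q(z)\ge-o(R^2)$, and we take $\kappa=1/4$. $\square$

*Proof of Lemma 3.1.* For $\psi>0$, the ratio $Q_t\varphi(x)/Q_t\psi(x)$ is an average of $\varphi/\psi$. For every $x$, the averaging measure dominates $(\inf f/\sup f)\,\psi\mu/\mu(\psi)$. Therefore
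$$\operatorname{osc}(Q_t\varphi/Q_t\psi)\le\rho\operatorname{osc}(\varphi/\psi).\tag{19}$$
For $k<t$, let $\Psi_{k,t}(\lambda)$ be the predictive density at time $t$ when the predictive law at time $k$ is $\lambda$. For fixed $x$,
$$\Psi_{k,t}(\lambda)(x)=\frac{\lambda(w\varphi)}{\lambda(w)},\qquad w=Q_{k,t-1}g_{t-1},\qquad\varphi=\frac{Q_{k,t-1}[g_{t-1}f(\cdot,x)]}w.\tag{20}$$
Here $\sup w/\inf w\le C$, and $\operatorname{osc}\varphi\le C\rho^{t-k}$ by (19).

*Smoothness.* Consider the finite-window versions
$$p_t^{(n)}=\Psi_{t-n,t}(p_1),\qquad h_t^{(n)}=\frac{Q_{t,t+n}1}{\mu(Q_{t,t+n}1)},$$
with $p_t^{(0)}=p_1$. They equal $p_t$ and $h_t$ when $n=t-1$ and $n=T+1-t$, respectively. By (20), consecutive $p_t^{(n)}$ differ by at most $C\rho^n$. The same holds for $h_t^{(n)}$, since $Q_{t,t+n}g_{t+n}/Q_{t,t+n}1$ lies in $[c,C]$ and has oscillation at most $C\rho^n$.

Each of these functions is a bounded ratio of two integrals of the form $\int e^S$, with $\|S\|_4\le C(n+1)$. Its $\|\cdot\|_4$ norm is thus at most $C(n+1)^4$. By (4), consecutive differences have $\|\cdot\|_3$ norm at most $C\rho^{n/4}(n+1)^3$. Summing over $n$ bounds $\|p_t(x)\|_3$ and $\|h_t(x)\|_3$, and hence $\|\ell_T\|_3$ and $\|v_T\|_3$.

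*Convergence.* Apart from $O(n)$ boundary terms, each summand of $\ell_T$ and $v_T$ is within $C\rho^n$ of a fixed bounded function of $y_{t-n},\dots,y_{t+n}$. The ergodic theorem, followed by $n\to\infty$, gives almost sure convergence to non-random limits on a countable dense subset of $\Theta$. The Arzelà–Ascoli theorem upgrades this to convergence in $\|\cdot\|_2$.

*Particle error.* We have the telescoping sum
$$p_t^N(x)-p_t(x)=\sum_{k=1}^{t-1}\{\Psi_{k,t}(\eta_k^N)(x)-\Psi_{k,t}(p_k^N)(x)\}.$$
In (20), normalise $w$ so that $p_k^N(w)=1$, and put $\psi=w\{\varphi-p_k^N(w\varphi)\}$. Then $p_k^N(\psi)=0$ and $|\psi|\le C\rho^{t-k}$. The $k$th term equals
$$\frac{\eta_k^N(\psi)}{\eta_k^N(w)}=\eta_k^N(\psi)+\frac{\eta_k^N(\psi)\{1-\eta_k^N(w)\}}{\eta_k^N(w)}.$$
By conditional independence, its mean is $O(\rho^{t-k}/N)$ and its $L^2$ norm is $O(\rho^{t-k}/\sqrt N)$. So $p_t^N(x)$ has bias and mean square error at most $C/N$. The same holds for $p_t^N(h_t)$ and $p_t^N(h_t^2)$, and a second-order Taylor expansion gives (11). $\square$

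### A.3 Section 4

*Proof of Lemma 4.1.* Let $|u|\le r$, and let $M$ be a large constant. For small $\eta$ we have $Mr<\delta R$ and $H(u)<L$, so $K^\circ(u,\cdot)=K(u,\cdot)$.

If $|u'|\le Mr$, the two acceptance probabilities differ by at most $C\eta r^3$. If $|u'|>Mr$, both are at most $Ce^{-cr^2}\le C\eta$, by (S1) and (S2) for the respective kernels. Hence $\|K(u,\cdot)-\bar K(u,\cdot)\|_{TV}\le C\eta r^3$. Theorem 3.1(i) gives $\nu(|u|>r)\le C\eta$, and so
$$\|\nu-\nu\bar K\|_{TV}\le C\eta r^3.$$

Apply Theorem 3.1(ii) to $\bar K$, with $\kappa$ so small that its drift function has $\nu$-integral at most $C$. Then
$$\|\nu-\nu_{J,v,\omega}\|_{TV}\le n\|\nu-\nu\bar K\|_{TV}+\|\nu\bar K^n-\nu_{J,v,\omega}\|_{TV}\le Cn\eta r^3+C\rho^n.$$
Taking $n=\lceil r/\log(1/\rho)\rceil$ gives the first bound.

For the second, recall that $\nu_{J,v,\omega}$ has mean zero. The region $|u|\le r$ contributes at most $C\eta r^5$ to the difference of the means. Its complement contributes at most $C\eta$, by Theorem 3.1(i). $\square$

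*Proof of Proposition 4.1.* On a fixed neighbourhood of $\theta_*$, (W2) and (W3) give $\beta_T\le-c/N$ for large $T$. By (W1), for a small fixed $\lambda\in(0,1/2)$,
$$\mathbb EW_\theta^\lambda\le\exp\{(-c\lambda+C\lambda^2)T/N\}\le e^{-c'T/N}.$$
Since $\mathbb EW_\theta=1$, Hölder's inequality gives $\mathbb EW_\theta^{1/2}\le e^{-cT/N}$ on this neighbourhood, and $\mathbb EW_\theta^{1/2}\le1$ everywhere. By (P1), the complement of the neighbourhood has posterior mass at most $Ce^{-cT}$.

For a proposal density $Q$, the stationary acceptance rate is
$$\iint\mathbb E\min\{\pi_T(\theta)Q(\theta,\theta')W_\theta,\ \pi_T(\theta')Q(\theta',\theta)W_{\theta'}\}\,d\theta\,d\theta'.$$
Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality. The rate is then at most
$$\Big\{\int\pi_T(\theta)\big(\mathbb EW_\theta^{1/2}\big)^2d\theta\Big\}^{1/2}\le Ce^{-cT/N}.\qquad\square$$
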